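\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{\LARGE \bf A Coordinate Swap Proof of the Quadratic Lyapunov
Theorem for Chen's Formation Control Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of Chen's theorem that the squared
distance to the target configuration is a Lyapunov function for his
decentralized formation control law. The proof rests on one observation:
adding the vector field of a single edge to the position error swaps two
coordinates of the error, and so preserves its length. The exact rate of
decrease and the equality case follow at once, for every graph, dimension
and target. We then identify the set of equilibria with the set of
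centered configurations having the same edge lengths as the target. For a
tree whose adjacent target positions are distinct, this recovers Chen's
product of spheres without induction.
\end{abstract}

\section{Introduction}
In undirected formation control, neighboring agents push or pull one
another along the line that joins them. We work with the following model.

Take an undirected graph $\mathbb{G}=(V,E)$ on $V=\{1,\dots,N\}$. Edges
are unordered pairs, and $V_i$ denotes the set of neighbors of $i$. Agents
$\vec a_1,\dots,\vec a_N\in\mathbb{R}^n$ move according to
\begin{equation}\label{MODEL}
\frac{d}{dt}\vec a_i=\sum_{j\in V_i}u_{ij}\,(\vec a_i-\vec a_j),
\qquad i\in V,
\end{equation}
with scalar controls $u_{ij}=u_{ji}$.

Controls that depend only on distances, such as those of Krick, Broucke
and Francis \cite{KBF}, do not distinguish a formation from its rotations.
Chen \cite{Chen} introduced a law that does, and proved that under this
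law the squared distance to the target is a Lyapunov function
\cite[Theorem~1]{Chen}. His proof, the only one known to us, is a direct
calculation. It expands the derivative as a double sum of inner products,
regroups the terms by edges, and substitutes the law to obtain squares. He
then describes the equilibria for trees, using two inductions on $N$.

Our proof replaces the calculation by a symmetry. In suitable coordinates,
the contribution of one edge exchanges two entries of the error vector.
Checking this takes a single linear identity between scalars, and it is
the only place where the formula for the law is used. Since an exchange
preserves a sum of squares, the velocity is a sum of chords of a sphere
centered at the target, and every chord points inward. The original proof
is already short, so the gain for this theorem is in the amount of algebra
more than in length. For the equilibria the saving is larger, as both
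inductions disappear.

The tools are classical. Exchanging components along the line of centers
is the rule for an elastic collision of two equal masses. The exchange is
a reflection, and combining reflections that fix the desired solution is
Cimmino's method for linear equations \cite{Cim}. The resulting sphere,
and the chord identity we use, appear explicitly in Steinerberger
\cite{Ste}. In formation control, Zhao and Zelazo \cite{ZZ} decompose
vectors along and across an edge to treat a different, bearing-only law.
Our description of the equilibria uses the averaging technique of rigidity
theory; see \cite{CW} and \cite[Section~2.6]{Izm}. What we add is the
observation that Chen's law has this structure. No result of these papers,
or of \cite{Chen}, is assumed in our proofs.

Section II states the control law and proves the main theorem. Section III
derives the description of the equilibria from it.

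\section{A Symmetry Approach to\\ the Lyapunov Function}
In this section, we first fix the setting and write system \eqref{MODEL}
edge by edge. We then prove the main theorem and deduce that solutions
defined for all positive time approach the set of equilibria.

\subsection{The configuration space and the control law}
For an edge $e=\{i,j\}$, let $f_e\in(\mathbb{R}^n)^N$ have
$u_{ij}(\vec a_i-\vec a_j)$ in slot $i$, the opposite vector in slot $j$,
and zero in the other slots. With $p=(\vec a_1,\dots,\vec a_N)$, system
\eqref{MODEL} reads
\begin{equation}\label{SUM}
\dot p=\sum_{e\in E}f_e .
\end{equation}
The slots of each $f_e$ add up to zero, so the centroid does not move.
Following \cite{Chen}, we therefore work in
\begin{equation}
P:=\Big\{p\in(\mathbb{R}^n)^N \;\Big|\; \sum_{i=1}^N\vec a_i=0\Big\}
\end{equation}
and fix a target $q=(\vec b_1,\dots,\vec b_N)\in P$. Chen's law is
\begin{equation}\label{LAW}
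u_{ij}:=\frac{\langle\vec b_i-\vec b_j,\vec a_i-\vec a_j\rangle}
{|\vec a_i-\vec a_j|^2}-1,
\end{equation}
with $u_{ij}:=0$ if $\vec a_i=\vec a_j$. It is in force from now on. An
\emph{equilibrium} is a point of $P$ at which $\sum_e f_e=0$, and $K$
denotes the set of equilibria.

The vector field can be discontinuous where neighbors coincide. By a
\emph{solution} we mean a locally absolutely continuous curve in $P$ that
satisfies \eqref{MODEL} almost everywhere; classical solutions are
included. Like the theorem in \cite{Chen}, our statements concern any
given solution and do not assert existence or uniqueness.

\subsection{The main theorem}
Consider the quadratic function
\begin{equation}
\Phi(p):=|p-q|^2=\sum_{i=1}^N|\vec a_i-\vec b_i|^2 ,
\end{equation}
whose only local minimum point is $q$.
\vspace{5pt}

\begin{theorem}[Chen]\label{MAIN}
Let $p(t)$ be a solution of system \eqref{MODEL} under the law
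\eqref{LAW}. At every time at which \eqref{MODEL} holds,
\begin{equation}\label{RATE}
\frac{d}{dt}\Phi(p(t))
=-\sum_{i=1}^N\sum_{j\in V_i}u_{ij}^2\,|\vec a_i-\vec a_j|^2\le 0,
\end{equation}
and the derivative vanishes exactly when $p(t)\in K$.
\end{theorem}
\vspace{5pt}

\begin{proof}
Let $x:=p-q$ and fix an edge $e=\{i,j\}$. If $\vec a_i\ne\vec a_j$, choose
orthonormal coordinates on $\mathbb{R}^n$ in which
$\vec a_i-\vec a_j=(d,0,\dots,0)$. Marking first coordinates by a
superscript, we read \eqref{LAW} as
\[
u_{ij}\,d=b_i^1-b_j^1-d=x_j^1-x_i^1 .
\]
So \emph{adding $f_e$ to $x$ swaps $x_i^1$ with $x_j^1$} and changes
nothing else. If $\vec a_i=\vec a_j$, then $f_e=0$. In both cases
$|x+f_e|=|x|$, that is, $2\langle x,f_e\rangle=-|f_e|^2$. Hence
\[
\frac{d}{dt}\Phi=2\langle x,\dot p\rangle=-\sum_{e\in E}|f_e|^2 ,
\]
which is \eqref{RATE}. If $\dot p=0$, the middle expression vanishes. If
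the last expression vanishes, every $f_e$ is zero, and so $\dot p=0$.
\end{proof}
\vspace{5pt}

{\it Remark I}. In \cite{Chen}, the sum in \eqref{RATE} is written over
$(i,j)\in E$. Each edge has to be counted in both orders there. If it is
counted once, the formula needs a factor $2$.
\vspace{5pt}

{\it Remark II}. The proof shows that $p$ and all the points $p+f_e$ lie
on one sphere centered at $q$. If $h\ge0$ and $h|E|\le 1$, the Euler step
$p+h\sum_e f_e$ is a convex combination of these points. So it does not
increase $\Phi$ either.
\vspace{5pt}

Convergence to the set of equilibria is noted in \cite[Remark~II]{Chen}.
Because the vector field can be discontinuous, we include a proof. For
$e=\{i,j\}$, put
\begin{equation}\label{RHO}
\rho_e(p):=\langle\vec b_i-\vec b_j,\vec a_i-\vec a_j\rangle
-|\vec a_i-\vec a_j|^2 .
\end{equation}
This polynomial equals $u_{ij}|\vec a_i-\vec a_j|^2$ everywhere. Since
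$u_{ij}=0$ when $\vec a_i=\vec a_j$, the three conditions $f_e=0$,
$u_{ij}=0$ and $\rho_e=0$ are equivalent.
\vspace{5pt}

\begin{cor}\label{CONV}
Every solution defined on $[0,\infty)$ is bounded, and its distance to $K$
tends to zero.
\end{cor}
\vspace{5pt}

\begin{proof}
Let $R:=|p(0)-q|$. Integrating \eqref{RATE} gives $|p(t)-q|\le R$ and
$\int_0^\infty|f_e|^2\,dt\le R^2$. Each $f_e$ is a chord of a sphere of
radius at most $R$, so $|f_e|\le 2R$ and $p(t)$ is Lipschitz.

The function $\rho_e(p(t))^2$ is a polynomial evaluated along a bounded
Lipschitz curve, so it has a Lipschitz constant $L>0$. It is also
integrable, being equal to $\frac12|\vec a_i-\vec a_j|^2|f_e|^2$. If its
value at time $t$ is $\varepsilon$, then its integral over $[t,\infty)$ is
at least $\varepsilon^2/(2L)$. It therefore tends to zero (this is
Barbalat's argument). Thus all $\rho_e$ vanish at every limit point of the
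bounded curve $p(t)$, and these limit points lie in $K$.
\end{proof}

\section{Equilibria without Induction}
In this section, we determine $K$. The corresponding results in
\cite{Chen}, Lemma~2 and Theorem~3, are stated for trees. Here the graph
is arbitrary until the last step.

\subsection{The condition on each edge}
In this part, we show that the edge fields cannot cancel one another
unless they all vanish.
\vspace{5pt}

\begin{lem}\label{EQ}
For any graph, $p\in K$ if and only if $u_{ij}=0$ on every edge.
\end{lem}
\vspace{5pt}

\begin{proof}
If $p\in K$, apply \eqref{RATE} to the constant solution at $p$. It gives
$f_e=0$, and hence $u_{ij}=0$, on every edge. The converse is immediate
from \eqref{MODEL}.
\end{proof}

\subsection{Equilibria as midpoints}
In this part, we turn the edge condition into a condition on lengths. Let
$M$ be the set of all $(\vec c_1,\dots,\vec c_N)\in P$ such that
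$|\vec c_i-\vec c_j|=|\vec b_i-\vec b_j|$ on every edge.
\vspace{5pt}

\begin{theorem}\label{GEOM}
For any graph and any target,
\begin{equation}\label{MID}
K=\big\{\tfrac12(q+y)\;\big|\;y\in M\big\}.
\end{equation}
If $\mathbb{G}$ is a tree and $\vec b_i\ne\vec b_j$ on every edge, then
$K$ is diffeomorphic to $(S^{n-1})^{N-1}$.
\end{theorem}
\vspace{5pt}

\begin{proof}
Given $p\in P$, put $\vec c_i:=2\vec a_i-\vec b_i$. On each edge,
\[
|\vec c_i-\vec c_j|^2-|\vec b_i-\vec b_j|^2=-4\rho_e(p).
\]
So Lemma \ref{EQ} says that $p\in K$ if and only if $2p-q\in M$, which is
\eqref{MID}.

For a tree, orient the edges and send each configuration to its $N-1$ edge
vectors. This linear map $P\to(\mathbb{R}^n)^{N-1}$ is injective because
the tree is connected, and it is then bijective because the dimensions
agree. It carries $M$ onto the product of the spheres of radii
$|\vec b_i-\vec b_j|$ about the origin.
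\end{proof}
\vspace{5pt}

The hypothesis $\vec b_i\neq\vec b_j$ is not stated in
\cite[Theorem~3]{Chen}, but it is needed. As the proof shows, an edge of
target length zero contributes a point in place of a sphere.

It is suggested in \cite{Chen} that a continuum of equilibria may be
unavoidable for general graphs. Formula \eqref{MID} confirms this whenever
$n\ge2$ and $q\ne0$. Indeed, $M$ contains all rotations of $q$ about the
origin, and these form a compact connected set with more than one point.
The formula also explains the three-agent example of \cite{Chen}. For the
complete graph on three vertices and a noncollinear target in the plane,
$M$ is a copy of $O(2)$, so $K$ consists of two circles.

\section{Conclusion}
In this paper, we have shown that each edge in Chen's control law acts on
the position error by a swap of two coordinates. The Lyapunov identity and
its equality case follow because a swap preserves length. The equality
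case in turn identifies the equilibria, for every graph, as the midpoints
between the target and the centered configurations with the same edge
lengths. We have not treated the convergence of the simulated annealing
scheme, which is proposed in \cite{Chen} as a heuristic.

\begin{thebibliography}{9}

\bibitem{KBF} Krick, L., Broucke, M. E., \& Francis, B. A. (2009).
``Stabilisation of infinitesimally rigid formations of multi-robot
networks.'' International Journal of Control, 82(3), 423--439.

\bibitem{Chen} Chen, X. (2014). ``Decentralized formation control with a
quadratic Lyapunov function.'' arXiv:1412.6726.

\bibitem{Cim} Cimmino, G. (1938). ``Calcolo approssimato per le soluzioni
dei sistemi di equazioni lineari.'' La Ricerca Scientifica, 1, 326--333.

\bibitem{Ste} Steinerberger, S. (2020). ``Surrounding the solution of a
linear system of equations from all sides.'' arXiv:2009.01757.

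\bibitem{ZZ} Zhao, S., \& Zelazo, D. (2014). ``Bearing rigidity and almost
global bearing-only formation stabilization.'' arXiv:1408.6552.

\bibitem{CW} Connelly, R., \& Whiteley, W. (2010). ``Global rigidity: the
effect of coning.'' Discrete \& Computational Geometry, 43, 717--735.

\bibitem{Izm} Izmestiev, I. (2017). ``Statics and kinematics of frameworks
in Euclidean and non-Euclidean geometry.'' arXiv:1707.02172.

\end{thebibliography}
\end{document}
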